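# THE POSSIBLE SPECTRA OF A GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

This paper asks which spectra the random-scan Gibbs sampler can have as its target ranges over all positive distributions on a finite product space. We show that the spectrum always majorizes the spectrum for independent coordinates, and equals it only under independence. Independence therefore minimizes the mean chi-square distance from equilibrium at every step, as well as the average asymptotic variance. As the number $m$ of coordinates grows, majorization becomes the only constraint on the spectral distribution, both on its natural scale and on the central limit scale. We also locate, within an absolute constant factor for all $r$ and asymptotically for fixed $r$, the index at which the best target-free lower bound on the eigenvalues falls to $1-r/m$. Finally, for binary Markov random fields on a given graph, the least possible number of nontrivial eigenvalues at or above $1-1/m$ is exactly the inertia bound of the graph.

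*AMS 2020 subject classifications.* 60J10, 60J22, 15A42, 05C50.

*Key words and phrases.* Bootstrap percolation, Gibbs sampling, inertia bound, majorization, Markov random field.

**Introduction.** A Gibbs sampler that picks its coordinate at random is a reversible Markov chain, so its eigenvalues govern both its approach to equilibrium and the variance of its sample means. Most general work concerns only the largest eigenvalue below 1 [e.g., Liu, Wong and Kong (1995) and Gaitonde and Mossel (2024)]. The others are known to be nonnegative [e.g., Dyer, Greenhill and Ullrich (2014)]. They can be computed for special targets [Diaconis, Khare and Saloff-Coste (2008)] and estimated under expansion hypotheses that limit the dependence among coordinates [Alev and Lau (2020) and Kaufman and Oppenheim (2020)].

Fishman (1996) is unusual in bounding every eigenvalue under no hypothesis but positivity. For $m$ coordinates with $q$ values each, selected with equal probabilities, his Theorems 4 and 5 say that at least $q^j$ eigenvalues reach $1-j/m$ and at most $jq^{m-1}$ exceed it. We know of no later improvement. These bounds prompt the question treated here: as the target varies, which spectra actually occur?

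After Section 1 fixes notation, Section 2 proves that every spectrum majorizes the one for independent coordinates. Section 3 derives the consequences for convergence and variance. In particular, no positive target and no selection probabilities allow convergence in chi-square distance in fewer than about $\frac12 m\ln m$ steps.

Section 4 gives two converses, which identify all limiting spectral distributions. Section 5 turns to the largest eigenvalues. Fishman's bound guarantees $q^{r-1}$ eigenvalues above $1-r/m$, whatever $m$ may be. We raise this number to about $\frac1r\binom{m}{r-1}(q-1)^{r-1}$ and show that the constant is sharp. Section 6 determines exactly how many eigenvalues at or above $1-1/m$ a given neighborhood structure forces.

Recall that a vector $a$ *majorizes* a vector $b$ of the same length if their sums agree and, for every $k$, the $k$ largest entries of $a$ have a sum at least as great as the $k$ largest entries of $b$. We use two classical facts.

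THEOREM 0. (a) *If $\mathbf C$ is self-adjoint and $e_1,\dots,e_k$ are orthonormal, then $\sum_j\langle e_j,\mathbf Ce_j\rangle$ is at most the sum of the $k$ largest eigenvalues of $\mathbf C$.*

(b) *If $a$ majorizes $b$, and $\phi$ is continuous and convex on an interval containing their entries, then $\sum\phi(a_l)\ge\sum\phi(b_l)$. For strictly convex $\phi$, equality holds only if $a$ is a rearrangement of $b$.*

See Fan (1949) for (a) and Marshall and Olkin [(1979), Section 3.C] for (b).

**1. Notation and setting.** Let $m\ge2$ and $\mathscr S:=\mathscr S_1\times\cdots\times\mathscr S_m$, where $\mathscr S_i:=\{0,\dots,v_i-1\}$ and $v_i\ge2$. Put $v:=|\mathscr S|$. A *target* is a strictly positive probability mass function $\pi$ on $\mathscr S$. Functions on $\mathscr S$ carry the inner product $\langle f,g\rangle:=\sum_x\pi(x)f(x)g(x)$.

The *line* $\ell_i(x)$ consists of the states that agree with $x$ off coordinate $i$. Updating coordinate $i$ has the transition matrix

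$$\mathbf P_i(x,y):=\frac{\pi(y)}{\pi(\ell_i(x))}\,1\{y\in\ell_i(x)\}.$$

This is the orthogonal projection onto the functions that do not depend on $x_i$, so its trace is $v/v_i$. Given positive selection probabilities $w_1,\dots,w_m$, the random-scan Gibbs sampler has the transition matrix $\mathbf L:=\sum_iw_i\mathbf P_i$, with eigenvalues

$$1=\beta_0>\beta_1\ge\cdots\ge\beta_{v-1}\ge0.$$

For $z\in\mathscr S$, let

$$b(z):=\sum_{i:\,z_i=0}w_i,$$

and let $\beta^\circ_0\ge\cdots\ge\beta^\circ_{v-1}$ be these $v$ numbers in decreasing order. If the coordinates are independent with marginals $\pi_i$, the functions $\prod_{i:z_i\ne0}[1\{x_i=z_i\}-\pi_i(z_i)]$ form a basis of eigenfunctions with eigenvalues $b(z)$. Thus every independent target has the spectrum $\beta^\circ$.

**2. Comparison with independence.** The projections $\mathbf P_i$ depend on $\pi$, but their ranges do not, and a single basis is adapted to all of these ranges at once. This is the source of the next result.

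THEOREM 1. *For every target and all selection probabilities, $\beta$ majorizes $\beta^\circ$. Moreover, $\beta=\beta^\circ$ if and only if the coordinates are independent.*

PROOF. For $z\in\mathscr S$, put

$$\psi_z(x):=\prod_{i:\,z_i\ne0}1\{x_i=z_i\}.$$

These functions form a basis, being the tensor product of bases for the separate coordinates. If $z_i=0$, then $\mathbf P_i\psi_z=\psi_z$.

Fix $k$. Let $\mathscr Z$ consist of $k$ states with the largest values of $b$, and let $W$ be the span of $\{\psi_z:z\in\mathscr Z\}$. Write $k_i$ for the number of $z\in\mathscr Z$ with $z_i=0$. Then $\mathbf P_i$ is the identity on a $k_i$-dimensional subspace of $W$.

The sum $\sum_j\langle e_j,\mathbf P_ie_j\rangle$ is the same for all orthonormal bases $e_1,\dots,e_k$ of $W$. Choose one that begins with a basis of that subspace. The first $k_i$ terms equal 1 and the others are nonnegative, so the sum is at least $k_i$. Theorem 0(a) now gives

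$$\sum_{l<k}\beta_l\ \ge\ \sum_iw_ik_i=\sum_{z\in\mathscr Z}b(z)=\sum_{l<k}\beta_l^\circ. \tag{1}$$

For $k=v$ both sides equal $\sum_iw_iv/v_i$. This proves majorization.

For $i\ne j$, the lines $\ell_i(x)$ and $\ell_j(x)$ meet only in $x$. Hence

$$\operatorname{tr}(\mathbf P_i\mathbf P_j)=\sum_x\frac{\pi(x)^2}{\pi(\ell_i(x))\,\pi(\ell_j(x))}=\sum_u\,[1+\chi^2_{ij}(u)].$$

Here $u$ ranges over the values of the other $m-2$ coordinates, and $\chi^2_{ij}(u)$ is the chi-square divergence of the conditional law of $(x_i,x_j)$, given $u$, from the product of its marginals. Subtracting the expression for $\operatorname{tr}\mathbf L^2$ under an independent target yields

$$\sum_l\beta_l^2-\sum_l(\beta_l^\circ)^2=\sum_{i\ne j}w_iw_j\sum_u\chi^2_{ij}(u). \tag{2}$$

If $\beta=\beta^\circ$, every term on the right vanishes. The full conditional law of $x_i$ is then unaffected by a change in any one other coordinate, and so it is constant. As this holds for each $i$, the coordinates are independent. The reverse implication was noted in Section 1. □

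Testing a sum of operators on a subspace with large prescribed intersections is a standard route to eigenvalue inequalities [see Fulton (2000)]. Here it also applies to block updates: (1) holds with the same proof when $b(z)$ is the total selection probability of the blocks on which $z$ vanishes.

Deleting the common entry $\beta_0=\beta_0^\circ=1$ preserves majorization. Theorem 0(b) therefore gives the following.

COROLLARY 2. *If $\phi$ is continuous and convex on $[0,1)$, then*

$$\sum_{l\ge1}\phi(\beta_l)\ge\sum_{z\ne0}\phi(b(z)).$$

*For strictly convex $\phi$, equality holds if and only if the coordinates are independent.*

**3. Convergence and variance.** The chi-square distance from equilibrium after $k$ steps from $x$ is

$$D_k(x):=\sum_y\frac{[\mathbf L^k(x,y)-\pi(y)]^2}{\pi(y)}.$$

By reversibility, its mean is $\bar D_k:=\sum_x\pi(x)D_k(x)=\sum_{l\ge1}\beta_l^{2k}$.

If a centered function has coefficients $c_l$ in an orthonormal eigenbasis, its sample mean has asymptotic variance $\sum_{l\ge1} c_l^2(1+\beta_l)/(1-\beta_l)$. The average of this quantity over the unit sphere of centered functions is

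$$\bar T:=\frac1{v-1}\sum_{l\ge1}\frac{1+\beta_l}{1-\beta_l},$$

for which Fishman [(1996), Section 3] gives bounds. We can now minimize both $\bar D_k$ and $\bar T$ exactly.

COROLLARY 3. *Fix $\mathscr S$, the selection probabilities and $k\ge1$.*

(a) *The targets that minimize $\bar D_k$ are exactly the independent ones. The same is true of $\bar T$.*

(b) *The uniform target minimizes $\max_xD_k(x)$.*

(c) *If $\bar D_k\le\varepsilon\le1$ and $q:=\min_iv_i$, then*

$$k\ge\frac{m-1}{2}\ln\frac{m(q-1)}{\varepsilon}.$$

PROOF. Part (a) is a case of Corollary 2. Part (b) follows because $\max_xD_k(x)\ge\bar D_k$, with equality for the uniform target by symmetry. For (c), keep only those $z$ in Corollary 2 that have one nonzero coordinate, and apply Jensen's inequality:

$$\bar D_k\ge(q-1)\sum_i(1-w_i)^{2k}\ge m(q-1)\Big(1-\frac1m\Big)^{2k}\ge m(q-1)e^{-2k/(m-1)}.\qquad\square$$

The constant $\frac12$ is sharp, since an independent target with $v_i=q$ and $w_i=1/m$ has $\bar D_k\le[1+(q-1)e^{-2k/m}]^m-1$.

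Lower bounds of order $m\ln m$ are known in total variation for fields of bounded degree [Hayes and Sinclair (2007)] and for ferromagnetic Ising models [Ding and Peres (2011)]. Corollary 3 gives no total variation bound, but it needs no structural hypothesis and identifies the extremal targets at every step.

**4. Limiting spectra.** From now on $w_i=1/m$. In this section and the next, also $v_i=q$ for all $i$. The empirical distribution of $m\beta^\circ$ is then binomial with parameters $m$ and $1/q$.

To construct targets with prescribed spectra we use orderings of $\mathscr S$. Given an ordering, let $K(x)$ be the number of directions $i$ for which $x$ comes first on $\ell_i(x)$.

PROPOSITION 4. *For every ordering, the multiset $\{K(x)/m:x\in\mathscr S\}$ is a limit of spectra of targets on $\mathscr S$.*

PROOF. Give the $j$th state probability proportional to $\varepsilon^j$. As $\varepsilon\to0$, $\mathbf P_i$ tends to the matrix that moves each $x$ to the first state of $\ell_i(x)$. The limit of $\mathbf L$ is therefore triangular, with diagonal entries $K(x)/m$. Eigenvalues depend continuously on the matrix. □

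For $q=2$, Theorem 1 and Proposition 4 imply $\sum_x2^{K(x)}\ge3^m$. This is the case of the cube in an inequality of Kalai (1988) for acyclic orientations of simple polytopes.

Let $\nu_\pi$ be the empirical distribution of $\beta_0,\dots,\beta_{v-1}$. Let $\tilde\nu_\pi$ be that of the standardized eigenvalues

$$\frac{m\beta_l-m/q}{\sigma},\qquad \sigma:=\frac{\sqrt{m(q-1)}}{q}.$$

Limits of distributions are taken in the Wasserstein distance $d_W$, that is, weakly together with the first absolute moment. In the next two theorems $q$ is fixed, $m\to\infty$ and $\pi_m$ denotes a target on $m$ coordinates.

THEOREM 5. *A distribution is the limit of $\nu_{\pi_m}$ for some sequence of targets if and only if it is supported on $[0,1]$ and has mean $1/q$.*

On this scale the binomial distribution collapses to a point, and only the mean survives from Theorem 1. On the central limit scale all of the inequalities survive, and they are again sufficient.

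THEOREM 6. *Let $Z$ be standard normal. A distribution $\nu$ with a finite mean is the limit of $\tilde\nu_{\pi_m}$ for some sequence of targets if and only if it dominates the law of $Z$ in the convex order, that is,*

$$\int y\,\nu(dy)=0\quad\text{and}\quad\int(y-c)_+\,\nu(dy)\ge \mathrm E(Z-c)_+\ \text{ for all real } c. \tag{3}$$

Both theorems are proved in the Appendix by means of random orderings.

Let $\underline\beta_l$ and $\overline\beta_l$ be the infimum and supremum of $\beta_l$ over all targets. These are the best target-free bounds on the individual eigenvalues.

COROLLARY 7. *Fix $q$ and $0<t<1$, and let $l:=\lfloor tv\rfloor$. As $m\to\infty$,*

$$\underline\beta_l\to a_t:=\max\Big(0,\frac{1/q-t}{1-t}\Big),\qquad \overline\beta_l\to b_t:=\min\Big(1,\frac1{qt}\Big).$$

PROOF. The trace of $\mathbf L$ is $v/q$, so $(l+1)\beta_l\le v/q\le l+(v-l)\beta_l$. Hence $\liminf\underline\beta_l\ge a_t$ and $\limsup\overline\beta_l\le b_t$.

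The distribution with mass $s$ at $b_s$ and mass $1-s$ at $a_s$ has mean $1/q$, so Theorem 5 applies to it. Taking $s>t$ gives $\liminf\overline\beta_l\ge b_s$, and taking $s<t$ gives $\limsup\underline\beta_l\le a_s$. Let $s\to t$. □

In this regime the lower and upper bounds of Fishman (1996) tend to 0 and 1.

The converses are necessarily asymptotic. For $q\ge3$, raise $\beta_1^\circ$ slightly and lower all other copies of $1-1/m$ to compensate. The resulting vector majorizes $\beta^\circ$ but violates Fishman's inequality $\beta_{q-1}\ge1-1/m$.

**5. The largest eigenvalues.** Limiting distributions do not see the relatively few eigenvalues that control slow convergence. To count them, put

$$n_j:=\binom mj(q-1)^j,\qquad F(\theta):=\sum_{j=0}^m\Big(1-\frac j\theta\Big)_+n_j.$$

For an integer $r$, let $N(r)$ be the number of indices $l\ge0$ with $\underline\beta_l>1-r/m$.

THEOREM 8. (a) *For each real $\theta>0$, every target has at least $F(\theta)$ eigenvalues greater than $1-\theta/m$.*

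(b) *For all $m$, $q$ and $1\le r\le m$,*

$$F(r)\le N(r)\le20F(r).$$

(c) *For fixed $q$ and $r$, as $m\to\infty$,*

$$N(r)\sim\frac1r\binom m{r-1}(q-1)^{r-1}.$$

(d) *For $q=2$ and $m\ge3$, $N(2)=\lceil m/2\rceil+1$ and $N(3)=\lceil m(m+3)/6\rceil+1$.*

PROOF. The function $\phi(y):=[1-m(1-y)/\theta]_+$ is convex, is at most 1 on $[0,1]$ and vanishes for $y\le1-\theta/m$. Since $\sum_l\phi(\beta_l^\circ)=F(\theta)$, Theorems 0 and 1 give (a).

For $\theta<r$, the definition of $N(r)$ provides a target with at most $N(r)$ eigenvalues above $1-\theta/m$. Hence $N(r)\ge F(\theta)$, and letting $\theta\uparrow r$ gives $N(r)\ge F(r)$. This proves the lower bounds in (b) and (c). It also proves those in (d), because $F(2)=1+m/2$ and $F(3)=1+m(m+3)/6$ when $q=2$.

Call $\mathscr A\subseteq\mathscr S$ an *$r$-seed* if some ordering has $K(x)\le m-r$ for all $x\notin\mathscr A$. By Proposition 4,

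$$N(r)\le|\mathscr A|\quad\text{for every $r$-seed }\mathscr A. \tag{4}$$

The Appendix constructs the seeds needed for (b) and (c).

For $q=2$, the condition on $\mathscr A$ says that each state outside it has at least $r$ earlier neighbors in the hypercube. Thus the $r$-seeds are the percolating sets of $r$-neighbor bootstrap percolation. For $r=2$, take the zero state and the indicator vectors of $\lceil m/2\rceil$ pairs covering $\{1,\dots,m\}$, and list the remaining states after them by increasing number of ones. For $r=3$ and $m\ge3$, Morrison and Noel [(2018), Theorem 1.4] give a percolating set of size $\lceil m(m+3)/6\rceil+1$. □

For $q=2$, the resulting inequality $|\mathscr A|\ge F(r)$ is, in another form, the bound by which Morrison and Noel (2018) settled a conjecture of Balogh and Bollobás. Their bound is thus the limiting case, in the sense of Proposition 4, of an inequality valid for all Gibbs samplers. For constructions with $r=4$, see Noel (2026).

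As an illustration, fix $q$ and a noninteger $a>0$, and let $l:=\lfloor m^a\rfloor$. Parts (a) and (c) give $m(1-\underline\beta_l)\to\lceil a\rceil$, whereas the earlier bound on this quantity grows like $a\log_qm$. We have not determined the sharp constant in the count for noninteger thresholds.

For binary coordinates, a simple symmetry converts these results into results on the upper bounds.

PROPOSITION 9. *If $q=2$, then $\overline\beta_l=1-\underline\beta_{v-1-l}$ for all $l$.*

PROOF. Let $\mathbf P_i'$ be the updates for the target proportional to $1/\pi$, and put $\mathbf Vf(x):=(-1)^{x_1+\cdots+x_m}\pi(x)f(x)$. If $\ell_i(x)=\{x,y\}$, then both $\mathbf P_i'\mathbf Vf(x)$ and $\mathbf V(\mathbf I-\mathbf P_i)f(x)$ equal

$$(-1)^{x_1+\cdots+x_m}\frac{\pi(x)\pi(y)}{\pi(x)+\pi(y)}[f(x)-f(y)].$$

The sampler for the reciprocal target is therefore similar to $\mathbf I-\mathbf L$. □

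**6. Neighborhood structure.** We now allow unequal $v_i$ again. Let $\mathscr G$ be a graph on the coordinates. A target is a *Markov random field on $\mathscr G$* if the full conditional law of each coordinate depends only on its neighbors.

A *weighting* of a graph is a real symmetric matrix, indexed by the vertices, that vanishes on the diagonal and at all nonadjacent pairs. The *inertia bound* $\iota$ of the graph is the least number of nonnegative eigenvalues of a weighting. It is a classical upper bound on the independence number $\alpha$ [Cvetković (1971); see Kwan and Wigderson (2024) for its history].

Let $\mathscr G^*$ have the vertices $(i,a)$, $1\le a\le v_i-1$, with $(i,a)$ adjacent to $(j,b)$ exactly when $i$ is adjacent to $j$. For binary coordinates, $\mathscr G^*=\mathscr G$.

THEOREM 10. *The minimum, over all Markov random fields on $\mathscr G$, of the number of indices $l\ge1$ with $\beta_l\ge1-1/m$ is $\iota(\mathscr G^*)$.*

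PROOF. Put $\mathbf Q_i:=\mathbf I-\mathbf P_i$ and $\mathbf H:=\sum_i\mathbf Q_i=m(\mathbf I-\mathbf L)$. We must count the eigenvalues of $\mathbf H$, on the centered functions, that are at most 1.

*Lower bound.* The map $\mathbf Q_i$ is injective on the centered functions of $x_i$ alone. Choose a basis $\{f_{ia}\}_a$ of these functions whose images $d_{ia}:=\mathbf Q_if_{ia}$ are orthonormal. Since $\mathbf Q_jf_{ia}=0$ for $j\ne i$, the function $f:=\sum c_{ia}f_{ia}$ satisfies

$$\langle f,\mathbf Hf\rangle=\sum_i\|\mathbf Q_if\|^2=|c|^2,\qquad\|\mathbf Hf\|^2=c^T\boldsymbol\Gamma c,$$

where $\boldsymbol\Gamma$ is the Gram matrix of all the $d_{ia}$. In particular, $c\mapsto f$ is injective.

If $i\ne j$ are not adjacent, then $d_{ia}$ does not depend on $x_j$ and is therefore orthogonal to $d_{jb}$. Hence $\mathbf I-\boldsymbol\Gamma$ is a weighting of $\mathscr G^*$. It follows that $c^T\boldsymbol\Gamma c\le|c|^2$ on a subspace of dimension at least $\iota(\mathscr G^*)$. For nonzero $c$ in this subspace, the Cauchy–Schwarz inequality gives

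$$\frac{\langle f,\mathbf Hf\rangle}{\|f\|^2}\le\frac{\|\mathbf Hf\|^2}{\langle f,\mathbf Hf\rangle}\le1.$$

The min–max principle yields the lower bound.

*Attainment.* Let $\mathbf A$ be a weighting of $\mathscr G^*$ with exactly $\iota(\mathscr G^*)$ nonnegative eigenvalues. For each $i$, choose $v_i-1$ functions $g_{ia}$ of $x_i$ that are centered and orthonormal under the uniform distribution. Then

$$\pi_\varepsilon\propto\exp\Big(\frac\varepsilon2\sum A_{ia,jb}\,g_{ia}g_{jb}\Big)$$

is a Markov random field on $\mathscr G$. The quadratic form $B_\varepsilon(f):=\langle f,(\mathbf H-\mathbf I)f\rangle$, computed under $\pi_\varepsilon$, is smooth in $\varepsilon$.

At $\varepsilon=0$, the function space is the orthogonal sum of three invariant subspaces of $\mathbf H$. They are the constants, the span $W$ of the $g_{ia}$, on which $\mathbf H=\mathbf I$, and a space $R$ on which $\mathbf H\ge2\mathbf I$.

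Let $f=\sum_if_i\in W$, where $f_i:=\sum_ac_{ia}g_{ia}$. Under $\pi_\varepsilon$ we have $\mathbf P_if_i=O(\varepsilon|c|)$, and $\langle g_{ia},g_{jb}\rangle=\varepsilon A_{ia,jb}+O(\varepsilon^2)$ for $i\ne j$. Therefore

$$B_\varepsilon(f)=-\sum_i\|\mathbf P_if_i\|^2-\sum_{i\ne j}\langle f_i,f_j\rangle=-\varepsilon\,c^T\mathbf Ac+O(\varepsilon^2|c|^2).$$

Restrict $c$ to the span of the eigenvectors of $\mathbf A$ with negative eigenvalues, and let $h\in R$. The form $B_0$ has no cross terms between $W$ and $R$. Hence there are constants $\kappa,C>0$ such that, for small $\varepsilon>0$,

$$B_\varepsilon(f+h)\ge\kappa\varepsilon|c|^2-C\varepsilon|c|\,\|h\|_0+\tfrac12\|h\|_0^2,$$

where $\|\cdot\|_0$ is the norm under the uniform distribution. For small $\varepsilon$ the right side is positive definite. Thus $\mathbf H$ has at least $v-1-\iota(\mathscr G^*)$ eigenvalues greater than 1, as required. □

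COROLLARY 11. *If $\mathscr G$ is bipartite and all $v_i=q$, the minimum in Theorem 10 is $(q-1)\alpha(\mathscr G)$.*

PROOF. The graph $\mathscr G^*$ is bipartite, with independence number $\alpha^*=(q-1)\alpha(\mathscr G)$. Every weighting has a zero principal submatrix of order $\alpha^*$, so $\iota(\mathscr G^*)\ge\alpha^*$. By König's theorem, the vertices can be partitioned into $\alpha^*$ parts, each an edge or a single vertex. The adjacency matrix of these edges has exactly $\alpha^*$ nonnegative eigenvalues. □

For the even circle and the even periodic lattice considered by Fishman [(1996), Section 5], the minimum is $(q-1)m/2$. For binary fields on the complete graph it is 1.

Independent sets do not explain the count in general. Kwan and Wigderson [(2024), Theorem 1.7] prove that $\iota(\mathscr G)\ge m/4$ whenever $\mathscr G$ has girth at least 5. Every binary field on such a graph therefore has at least $m/4$ nontrivial eigenvalues at or above $1-1/m$, even when $\alpha(\mathscr G)=o(m)$.

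## APPENDIX

PROOF OF THEOREM 5. Necessity follows from $0\le\beta_l\le1$ and $\operatorname{tr}\mathbf L=v/q$. For sufficiency, let $\mathscr C$ be the set of limits, as $m\to\infty$, of empirical distributions of $K/m$ for orderings. This set is closed. By Proposition 4, it suffices to show that it contains every distribution on $[0,1]$ with mean $1/q$.

*Two-point distributions.* Let $\nu$ have mean $1/q$, with mass $\rho$ at $b$ and mass $1-\rho$ at $a$, where $0<a<1/q<b<1$. Write $q\rho=k+t$ with $k$ an integer and $0\le t<1$.

Give $x$ the color $x_1+\cdots+x_m$ modulo $q$, so that each line contains one state of each color. Assign the label $y(x):=b$ to states of colors $1,\dots,k$ and $y(x):=a$ to states of colors $k+1,\dots,q-1$. Label the states of color 0 independently, with $b$ having probability $t$ and $a$ probability $1-t$. The empirical distribution of the labels tends to $\nu$ in probability.

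Put $s:=kb+(q-1-k)a$. Because $\nu$ has mean $1/q$, a label of color 0 has expectation $1-s$. Define

$$u(x):=\begin{cases}y(x)/[1-y(x)],&\text{if $x$ has color }0,\\ y(x)/s,&\text{otherwise.}\end{cases}$$

On each line, the values of $u$ at the nonzero colors sum to 1.

Take independent standard exponential variables $E_{ij}$, $1\le i\le m$, $0\le j<q$, independent of the labels. Order the states by increasing value of

$$u(x)^{-1}\prod_iE_{i,x_i}.$$

Given the labels, a state comes first on a line with probability proportional to $u$, as in the choice model of Luce (1959). If $x$ has color 0, this probability is $y(x)$. Otherwise it is $y(x)[1-y(x')]/s$, where $x'$ is the state of color 0 on the line, and averaging over $y(x')$ again gives $y(x)$.

Given $y(x)$, the event that $x$ is first on $\ell_i(x)$ depends only on $(E_{ij})_j$ and the labels on $\ell_i(x)\setminus\{x\}$. These $m$ events are therefore conditionally independent, and $K(x)$ is conditionally binomial with parameters $m$ and $y(x)$. Hence

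$$\mathrm E\,\frac1v\sum_x\Big|\frac{K(x)}m-y(x)\Big|\le\frac1{2\sqrt m}.$$

Choosing a suitable outcome for each $m$ shows that $\nu\in\mathscr C$.

*Mixtures.* Let $\nu_0,\dots,\nu_{q-1}\in\mathscr C$. Order the states first by $x_m$, and within the slice $x_m=j$ use an ordering on $m-1$ coordinates that approximates $\nu_j$. The last coordinate contributes at most 1 to $K$, so $q^{-1}\sum_j\nu_j\in\mathscr C$. Being closed, $\mathscr C$ is therefore convex.

Consider a finitely supported distribution on $(0,1)\setminus\{1/q\}$ with mean $1/q$. Pick an atom on each side of $1/q$, and subtract the largest possible multiple of the distribution on those two points with mean $1/q$. This removes an atom. Repeating the step expresses the distribution as a mixture of two-point distributions, so it belongs to $\mathscr C$. Such distributions are dense among those on $[0,1]$ with mean $1/q$. □

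PROOF OF THEOREM 6. By Theorems 0 and 1, $\tilde\nu_\pi$ satisfies (3) with a standardized binomial variable in place of $Z$. The integrands are Lipschitz, and the standardized binomial distribution tends to the normal in $d_W$. This proves necessity.

Now assume (3). By the theorem of Strassen (1965), there is a pair $(Z,Y)$ with $Z$ standard normal, $Y\sim\nu$ and $\mathrm E(Y\mid Z)=Z$. Fix $\varepsilon>0$. Truncating $Y-Z$ and recentering conditionally on $Z$ gives a variable $\Delta$ and a constant $M$ with

$$|\Delta|\le M,\qquad \mathrm E(\Delta\mid Z)=0,\qquad \mathrm E|Y-Z-\Delta|\le\varepsilon.$$

Let $\eta_j$ be the law of $\Delta$ given $\lfloor Z/\varepsilon\rfloor=j$. Each $\eta_j$ has mean zero. The law $\nu'$ of $\varepsilon\lfloor Z/\varepsilon\rfloor+\Delta$ satisfies $d_W(\nu,\nu')\le2\varepsilon$.

*Labels.* Let $m_a(x)$ be the number of coordinates of $x$ equal to $a$, and put

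$$z(x):=\frac{m_0(x)-m/q}{\sigma},\qquad j(x):=\lfloor z(x)/\varepsilon\rfloor.$$

Draw independent labels $\delta(x)\sim\eta_{j(x)}$. By the central limit theorem, the proportion of states with $j(x)=j$ tends to the probability that $\lfloor Z/\varepsilon\rfloor=j$. The law of large numbers applies to the labels within each such class. Also, the empirical second moment of $\varepsilon j(x)+\delta(x)$ is bounded uniformly in $m$. Hence the empirical distribution of $\varepsilon j(x)+\delta(x)$ tends to $\nu'$ in $d_W$, in probability.

It therefore suffices to construct a random ordering for which

$$\frac1{v\sigma}\sum_x\mathrm E\,|K(x)-m_0(x)-\sigma\delta(x)|\to0. \tag{5}$$

Indeed, since $|z(x)-\varepsilon j(x)|\le\varepsilon$, for all large $m$ some outcome then makes the empirical distribution of $(K-m/q)/\sigma$ lie within $4\varepsilon$ of $\nu$. Proposition 4 and a diagonal argument in $\varepsilon$ complete the proof.

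*The ordering.* Put $c(x):=q\sigma\delta(x)/m$ and $\gamma:=q\sigma M/m$. Then $|c(x)|\le\gamma=O(m^{-1/2})$, and we may assume $\gamma<\frac12$. Let $U_1,\dots,U_m$ be uniform on $(0,1)$, independent of each other and of the labels. Set $h_i(0):=0$, $h_i(1):=U_i$ and $h_i(a):=2$ for $a\ge2$. Order the states by increasing value of

$$\sum_ih_i(x_i)-c(x),$$

breaking ties arbitrarily.

The first state on a line in direction $i$ has $i$th coordinate 0 or 1. For $x_i\in\{0,1\}$, let $x^i$ be obtained from $x$ by replacing $x_i$ with $1-x_i$. Almost surely,

$$K(x)-m_0(x)=\sum_{i:\,x_i=1}1\{U_i<c(x)-c(x^i)\}-\sum_{i:\,x_i=0}1\{U_i<c(x^i)-c(x)\}. \tag{6}$$

Given $\delta(x)$, these indicators are independent and each has mean at most $2\gamma$.

Call $x$ *regular* if $z(x)$ is farther than $1/\sigma$ from $\varepsilon\mathbb Z$. For such $x$, all the labels $\delta(x^i)$ have the law $\eta_{j(x)}$. Given $\delta(x)$, the indicators in the two sums of (6) then have the respective means

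$$p_+=\mathrm E\big[(c(x)-c(x^i))_+\mid\delta(x)\big],\qquad p_-=\mathrm E\big[(c(x^i)-c(x))_+\mid\delta(x)\big].$$

Because $\eta_{j(x)}$ has mean zero, $p_+-p_-=c(x)$. The conditional mean of (6) is thus

$$\sigma\delta(x)+[m_1(x)-m/q]\,p_+-[m_0(x)-m/q]\,p_-,$$

and its conditional variance is at most $2\gamma m$. The average of $|m_a(x)-m/q|$ over $\mathscr S$ is at most $\sigma$. The regular states therefore contribute at most

$$4\gamma+\frac{\sqrt{2\gamma m}}{\sigma}=O(m^{-1/4})$$

to (5).

For any other state, the expectation in (5) is at most $2\gamma m+\sigma M=(2q+1)M\sigma$. By the central limit theorem these states form a vanishing proportion of $\mathscr S$. This proves (5). □

The seeds for Theorem 8 rest on a covering lemma. For $t=1$ it is due, with a better constant, to Pikhurko (2025), and the proof adapts his recursion.

LEMMA 12. *For integers $1\le t\le s\le m$, there is a random family $\mathscr T$ of $(s-1)$-subsets of $\{1,\dots,m\}$ such that every $s$-subset always contains at least $t$ members of $\mathscr T$, and each $(s-1)$-subset belongs to $\mathscr T$ with probability at most $10t/s$.*

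PROOF. Fix $t$ and use induction on $s$. If $s\le10t$, take all $(s-1)$-subsets.

Otherwise let $k:=\lfloor s/2\rfloor$, so that $k\ge5t$ and $k\ge5s/11$. Mark each $(k-1)$-subset independently with probability $3t/k$. Call a $k$-set *poor* if the number $X$ of its marked subsets is less than $t$. This has probability at most

$$3^{t-1}\,\mathrm E\,3^{-X}=3^{t-1}(1-2t/k)^k\le3^{t-1}e^{-2t}\le e^{-2}.$$

Let $\mathscr T'$ be an independent family for the parameters $t$ and $s-k$. Put an $(s-1)$-set in $\mathscr T$ if its $k-1$ smallest elements form a marked set. Also put it in $\mathscr T$ if its $k$ smallest elements form a poor set and the remaining elements form a member of $\mathscr T'$.

Consider an $s$-set. If its $k$ smallest elements do not form a poor set, there are at least $t$ ways to delete one of them and obtain a member of $\mathscr T$. If they do, there are at least $t$ such deletions among the other $s-k$ elements. Finally, the probability of membership is at most

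$$\frac{3t}k+e^{-2}\frac{10t}{s-k}\le(6.6+20e^{-2})\frac ts<\frac{10t}s.\qquad\square$$

PROOF OF THE UPPER BOUNDS IN THEOREM 8(b) AND (c). The *weight* of a state is its number of nonzero coordinates. For $0\le j<r$, apply Lemma 12 with $s=m-j$ and $t=r-j$, and fix an outcome $\mathscr T_j$ of at most the expected size.

Let $\mathscr A_j$ consist of the states whose set of zero coordinates belongs to $\mathscr T_j$ and whose coordinate sum is divisible by $q-1$. These states have weight $j+1$. The values $1,\dots,q-1$ represent each residue modulo $q-1$ once, so

$$|\mathscr A_j|=(q-1)^j|\mathscr T_j|\le(q-1)^j\,\frac{10(r-j)}{m-j}\binom m{j+1}=10\,\frac{r-j}{j+1}\,n_j. \tag{7}$$

For the same reason, a state $x$ of weight $j$ has at least $r-j$ zero coordinates $i$ for which $\ell_i(x)$ meets $\mathscr A_j$.

List $\mathscr A:=\bigcup_j\mathscr A_j$ first, and then the other states by increasing weight. A state of weight $j$ outside $\mathscr A$ is preceded on the $j$ lines of its nonzero coordinates by states of smaller weight. If $j<r$, it is preceded on at least $r-j$ further lines by members of $\mathscr A_j$. Thus $\mathscr A$ is an $r$-seed.

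To sum (7), write $(r-j)n_j=r\binom{r-1}j\rho_j$, where $\rho_j:=n_j/\binom rj$. The sequence $\rho_j$ is nondecreasing, since $\rho_{j+1}/\rho_j=(q-1)(m-j)/(r-j)$. Let $J$ be binomial with parameters $r-1$ and $\frac12$. Chebyshev's inequality for oppositely ordered functions gives

$$\mathrm E\,\frac{\rho_J}{J+1}\le\mathrm E\rho_J\cdot\mathrm E\,\frac1{J+1}\le\frac2r\,\mathrm E\rho_J.$$

Hence $|\mathscr A|\le(20/r)\sum_{j<r}(r-j)n_j=20F(r)$, and (4) proves (b).

For (c) we use an approximate Steiner system, as Balogh, Bollobás and Morris (2010) do for the hypercube. For fixed $r$, Rödl (1985) provides $(1+o(1))\binom m{r-1}/r$ sets of size $r$ such that every $(r-1)$-subset of $\{1,\dots,m\}$ lies in one of them. Take their complements as $\mathscr T_{r-1}$. Then $|\mathscr A_{r-1}|=(1+o(1))n_{r-1}/r$, while by (7) the other $\mathscr A_j$ have total size $O(m^{r-2})$. Now (4) proves (c). □

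## REFERENCES

ALEV, V. L. and LAU, L. C. (2020). Improved analysis of higher order random walks and applications. In *Proc. 52nd ACM Symposium on Theory of Computing* 1198–1211.

BALOGH, J., BOLLOBÁS, B. and MORRIS, R. (2010). Bootstrap percolation in high dimensions. *Combin. Probab. Comput.* **19** 643–692.

CVETKOVIĆ, D. M. (1971). Graphs and their spectra. *Univ. Beograd. Publ. Elektrotehn. Fak. Ser. Mat. Fiz.* **354** 1–50.

DIACONIS, P., KHARE, K. and SALOFF-COSTE, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statist. Sci.* **23** 151–178.

DING, J. and PERES, Y. (2011). Mixing time for the Ising model: a uniform lower bound for all graphs. *Ann. Inst. H. Poincaré Probab. Statist.* **47** 1020–1028.

DYER, M., GREENHILL, C. and ULLRICH, M. (2014). Structure and eigenvalues of heat-bath Markov chains. *Linear Algebra Appl.* **454** 57–71.

FAN, K. (1949). On a theorem of Weyl concerning eigenvalues of linear transformations. I. *Proc. Nat. Acad. Sci. U.S.A.* **35** 652–655.

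FISHMAN, G. S. (1996). Coordinate selection rules for Gibbs sampling. *Ann. Appl. Probab.* **6** 444–465.

FULTON, W. (2000). Eigenvalues, invariant factors, highest weights, and Schubert calculus. *Bull. Amer. Math. Soc.* **37** 209–249.

GAITONDE, J. and MOSSEL, E. (2024). Comparison theorems for the mixing times of systematic and random scan dynamics. arXiv:2410.11136.

HAYES, T. P. and SINCLAIR, A. (2007). A general lower bound for mixing of single-site dynamics on graphs. *Ann. Appl. Probab.* **17** 931–952.

KALAI, G. (1988). A simple way to tell a simple polytope from its graph. *J. Combin. Theory Ser. A* **49** 381–383.

KAUFMAN, T. and OPPENHEIM, I. (2020). High order random walks: beyond spectral gap. *Combinatorica* **40** 245–281.

KWAN, M. and WIGDERSON, Y. (2024). The inertia bound is far from tight. *Bull. London Math. Soc.* **56**. arXiv:2312.04925.

LIU, J., WONG, W. H. and KONG, A. (1995). Covariance structure and convergence rate of the Gibbs sampler with various scans. *J. Roy. Statist. Soc. Ser. B* **57** 157–169.

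LUCE, R. D. (1959). *Individual Choice Behavior*. Wiley, New York.

MARSHALL, A. W. and OLKIN, I. (1979). *Inequalities: Theory of Majorization and Its Applications*. Academic Press, New York.

MORRISON, N. and NOEL, J. A. (2018). Extremal bounds for bootstrap percolation in the hypercube. *J. Combin. Theory Ser. A* **156** 61–84.

NOEL, J. A. (2026). Optimal and near-optimal constructions for bootstrap percolation in hypercubes. arXiv:2604.15534.

PIKHURKO, O. (2025). Constructions of Turán systems that are tight up to a multiplicative constant. *Adv. Math.* **464**. arXiv:2406.07443.

RÖDL, V. (1985). On a packing and covering problem. *European J. Combin.* **6** 69–78.

STRASSEN, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* **36** 423–439.
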